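\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\newcommand{\T}{^{\intercal}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\best}{\phi_K^{\mathrm{best}}}

\title{A proof of optimal convergence rates\\ of inverse reinforcement learning\\ for multi-objective optimization}
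\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a centroid method for Wasserstein inverse reinforcement learning for multi-objective optimization, and we bound its error for every closed convex set of weights in a Hilbert space. With $d$ features, it reaches error $\varepsilon$ in $O(d\log(1+1/(d\varepsilon)))$ iterations on the simplex and in $O(d\log(1+1/(d\varepsilon^2)))$ iterations on a ball. Both bounds are optimal up to absolute constants. In particular, the error on the simplex after $K$ iterations is $O(1/K)$, with no logarithm and no dependence on $d$.

We also prove that the number of iterations needed to imitate an expert exactly in integer programming is quadratic in $d$, up to logarithmic factors.
\end{abstract}

\section{Introduction}

A planner who automates a decision by mathematical optimization must say how competing objectives, such as cost, delay and fairness, are to be weighted. Good past decisions are usually easier to supply than good weights. Inverse reinforcement learning (IRL) \cite{NR00,AN04} recovers the weights from such decisions. Testing one candidate requires solving a forward problem, often an integer program, for each observation. We therefore measure the cost of learning by the number of these tests, which we call iterations.

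Kitaoka and Eto \cite{KE23} formulated Wasserstein IRL (WIRL) for multi-objective optimization as the minimization of a convex function $F$ over a closed convex set $\Phi$ of weights. Their main theorem \cite[Theorem 4.12]{KE23} says that the best value found by the projected subgradient method tends to $\min_\Phi F$. With a tuned learning rate, their estimate gives error $O(GR/\sqrt K)$ after $K$ iterations. Here $G$ bounds the subgradients and $R$ is the initial distance to a minimizer.

Faster rates are known for other methods. In dimension $d$, the center-of-gravity method \cite{Lev65,New65} has error $O(GRe^{-cK/d})$. The regret bound of Gupta et al.\ \cite{GGL26} yields $O(GR\sqrt d/K)$. That of Sakaue \cite{Sak26} yields $O(G\omega_{\psi_1}(\Phi)/K)$, where $\omega_{\psi_1}$ is a subexponential mean width; on the simplex this is $O(G\log(d+1)/K)$. Bullins et al.\ \cite{BGMM26} and Mart\'inez-Rubio and Guzm\'an \cite{MG26} obtain $\widetilde O(G/K)$ on the $\ell_1$-ball, which matches the lower bound up to logarithmic factors. For exact consistency with the data, Kitaoka \cite{Kit26} gives $O(1/\gamma^2)$ iterations in terms of a margin $\gamma$, which can be exponentially small in $d$.

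However, these bounds leave the optimal number of iterations undetermined, even for the ball and the simplex.

In this paper, we give one method which, for the appropriate choice of its parameters, has error at most
\[
 \frac{24R}{\sqrt K}\,\omega_K\ \text{ for every }\Phi,\qquad
 \frac{80\,w(\Phi)}{K}\,\omega_K\ \text{ for compact }\Phi\subset\R^d,\qquad
 \frac{80}{K}\,\omega_K\ \text{ for the simplex}.
\]
Here $w(\Phi)=O(\omega_{\psi_1}(\Phi))$ is the Gaussian width. The factor $\omega_K\le G$ depends only on the features and need not be known. It is at most $Ge^{-K/(6d)}$ in dimension $d$, and it tends to $0$ even in infinite dimension. Thus the setting of \cite{KE23} always admits the rate $o(1/\sqrt K)$. We prove matching lower bounds for the ball and the simplex, for all $d\ge2$ and $K\ge 1$ and for all randomized algorithms. We also prove upper and lower bounds for exact imitation.

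In \S\ref{sec:setting}, we recall the problem. In \S\ref{sec:upper}, we define the method and prove the convergence theorem. In \S\ref{sec:lower}, we prove the lower bounds. In \S\ref{sec:examples}, we apply the theorem to linear and quadratic programming. In \S\ref{sec:related}, we compare it with earlier work and name the sources of our tools.

\section{WIRL for multi-objective optimization}\label{sec:setting}

Let $\cH$ be a real Hilbert space with inner product $\phi\T a$, and let $\Phi\subset\cH$ be non-empty, closed and convex.\footnote{The paper \cite{KE23} speaks of inner product spaces. We assume completeness, which is also what guarantees the projection onto $\Phi$ used there.} For each state $s$, let $X(s)$ be a non-empty compact set, mapped into $\cH$ by a continuous feature map $h$. A \emph{solver} is any selection
\[
 a(\phi,s)\in\argmax_{a\in h(X(s))}\phi\T a\qquad(\phi\in\cH).
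\]
Let $(s^{(n)},a^{(n)})$, $n=1,\dots,N$, be the expert's data, where $a^{(n)}\in\cH$. We put $A_n:=h(X(s^{(n)}))$.

\begin{definition}[{\cite[Definition 4.4]{KE23}}]
The inverse problem of multi-objective optimization (IMOOP) is to minimize over $\Phi$ the function
\[
 F(\phi):=\phi\T g(\phi),\qquad g(\phi):=\frac1N\sum_{n=1}^N\bigl(a(\phi,s^{(n)})-a^{(n)}\bigr).
\]
Solving it is called \emph{intention learning}.
\end{definition}

An algorithm knows $\Phi$ and the data, and it sees the sets $A_n$ only through the solver. One \emph{iteration} calls the solver at one $\phi$ for all $n$. Optimality of the solver gives $F(\phi')\ge g(\phi)\T\phi'$, that is,
\begin{equation}\label{eq:subgradient}
 F(\phi)-F(\phi')\le g(\phi)\T(\phi-\phi').
\end{equation}
All the vectors $g(\phi)$ lie in the compact set $\cC_F:=\frac1N\sum_n(A_n-a^{(n)})$. We put $G:=\max_{g\in\cC_F}\|g\|$, and we write $\Delta^d$ for the probability simplex in $\R^d$.

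\section{A proof of the convergence theorem of intention learning with the centroid method}\label{sec:upper}

We first collect the known facts that we use. For a compact set $T$ in a Euclidean space, let $w(T):=\E\max_{t\in T}t\T\xi$, where $\xi$ is a standard Gaussian vector.

\begin{proposition}\label{prop:facts}\leavevmode
\begin{enumerate}
\item[(1)] \cite{Pre73} Convolutions and marginals of log-concave densities are log-concave.
\item[(2)] \cite[Lemma 2.2.1]{BGVV14} A log-concave function on $\R^m$ with finite positive integral is bounded by $\alpha e^{-\beta\|z\|}$ for some $\alpha,\beta>0$.
\item[(3)] \cite{Gru60,LV07} A real random variable $Y$ with a log-concave density satisfies $\Prob[Y<\E Y]\le1-1/e<e^{-0.45}$.
\item[(4)] \cite{Sid67} A centered Gaussian vector $Y$ satisfies $\Prob[\max_j|Y_j|<r]\ge\prod_j\Prob[|Y_j|<r]$.
\item[(5)] \cite{McM91,Vit96} A compact convex set $T\subset\R^m$ satisfies $(2\pi)^{-m/2}\int e^{-\dist(z,T)^2/2}\,dz\le e^{w(T)}$.
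\end{enumerate}
\end{proposition}

The features enter our bounds through the following quantity.

\begin{definition}
For a non-empty bounded set $\cC\subset\cH$, let
\[
 v_m(\cC):=\sup_{g_1,\dots,g_m\in\cC}\bigl(\det(g_i\T g_j)_{i,j}\bigr)^{1/(2m)},\qquad
 \omega_K(\cC):=\sup_{m\ge1}v_m(\cC)\,e^{-K/(6m)}.
\]
We write $\omega_K:=\omega_K(\cC_F)$.
\end{definition}

\begin{lemma}\label{lem:omega}
Let all elements of $\cC$ have norm at most $G$.
\begin{enumerate}
\item[(1)] If $\cC$ lies in a subspace of dimension $d\le\infty$, then $\omega_K(\cC)\le Ge^{-K/(6d)}$.
\item[(2)] If $\cC$ is compact, then $\omega_K(\cC)\to0$ as $K\to\infty$.
\item[(3)] If $\Xi$ is the Gram matrix of $K$ elements of $\cC$ and $x\ge0$, then $\log\det(\Id+x\Xi)\le K/3+Kx\,\omega_K(\cC)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Hadamard's inequality gives $v_m\le G$, and $v_m=0$ for $m>d$.

(2) Let $\delta>0$. Some subspace of finite dimension $r$ is within distance $\delta$ of every point of $\cC$. Consider the Gram matrix of $m>r$ points of $\cC$. Its $r$ largest eigenvalues are at most $mG^2$, and the others sum to at most $m\delta^2$. By the AM--GM inequality,
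\[
 v_m^{2m}\le(mG^2)^r\bigl(m\delta^2/(m-r)\bigr)^{m-r}.
\]
Hence $\limsup_m v_m\le\delta$. Thus $v_m\to0$, which implies the claim.

(3) Put $\omega=\omega_K(\cC)$. A principal minor of $\Xi$ of order $m$ is at most $v_m^{2m}\le\omega^{2m}e^{K/3}$. Expanding in principal minors gives $\det(\Id+x\Xi)\le e^{K/3}(1+x\omega^2)^K$.
\end{proof}

We now define the method. It starts from a prior distribution that is deliberately not supported on $\Phi$.

\begin{definition}\label{def:prior}
The parameters are a number $\sigma>0$, a finite-dimensional subspace $\cE\subset\cH$ with an orthonormal basis, and a non-empty compact convex set $T\subset\cE$. Let $\|\cdot\|_1$ be the $\ell_1$-norm of $\cE$ in this basis. Let $Z_0,Z_1$ be random vectors in $\cE$ with densities proportional to
\[
 e^{-\dist(z,T)^2/(2\sigma^2)}\qquad\text{and}\qquad e^{-\|z\|_1/\sigma},
\]
and let $\zeta$ be a standard Gaussian vector of $\cH$, all three independent. The \emph{prior} is $Z:=Z_0+Z_1+\sigma\zeta$.

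Given $\phi_j,g_j\in\cH$ for $j<k$, we set
\begin{gather*}
 P_k:=\{z\in\cH\mid g_j\T(z-\phi_j)<0\text{ for all }j<k\},\\
 \Lambda_k(\theta):=\log\E\bigl[e^{\theta\T Z}\mathbf 1\{Z\in P_k\}\bigr],\qquad
 I_k(\phi):=\sup_{\theta\in\cH}\{\theta\T\phi-\Lambda_k(\theta)\}.
\end{gather*}
\end{definition}

If $\dim\cH=\infty$, then $g\mapsto g\T\zeta$ means the isonormal Gaussian process. This is enough, because every expression involves only finitely many functionals of $Z$. For a finite-dimensional subspace $V\supset\cE$, the component of $Z$ in $V$ has a positive continuous density, which is log-concave by Proposition~\ref{prop:facts}(1). The component in $V^\perp$ is an independent Gaussian.

\begin{algorithm}[ht]
\caption{Intention learning with the centroid method}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$, as long as $\Phi\cap P_k\ne\emptyset$}
\STATE choose $\phi_k\in\argmin_{\phi\in\Phi}I_k(\phi)$
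\STATE call the solver and set $g_k\leftarrow g(\phi_k)$
\ENDFOR
\RETURN an iterate $\best$ with the smallest value $F(\phi_k)=\phi_k\T g_k$
\end{algorithmic}
\end{algorithm}

The next lemma shows that $\phi_k$ is the centroid of an exponential tilt of the prior restricted to $P_k$, so that every cut raises the minimum of $I_k$.

\begin{lemma}\label{lem:progress}
If $\Phi\cap P_k\neq\emptyset$, then $\phi_k$ exists, and $I_{k+1}(\phi)\ge I_k(\phi_k)+0.45$ for all $\phi\in\Phi$.
\end{lemma}

\begin{proof}
Let $V$ be spanned by $\cE$ and $g_1,\dots,g_{k-1}$. Let $\Pi$ be the orthogonal projection onto $V$, and let $f$ be the density of the component of $Z$ in $V$. Then
\[
 \Lambda_k(\theta)=\log\int_{V\cap P_k}e^{\theta\T z}f(z)\,dz+\frac{\sigma^2}2\|\theta-\Pi\theta\|^2,\qquad
 I_k(\phi)=I_k(\Pi\phi)+\frac{\|\phi-\Pi\phi\|^2}{2\sigma^2}.
\]
The function $\Lambda_k$ is convex, and it is lower semicontinuous by Fatou's lemma. Apply Proposition~\ref{prop:facts}(2) to the integrand. It follows that the set where $\Lambda_k$ is finite is open, and that we may differentiate under the integral there. This set contains $0$, so $\Lambda_k$ is bounded on a ball around $0$. Hence $I_k$ is coercive. It is also convex and lower semicontinuous.

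Let $\phi\in P_k$, and let $U\subset V\cap P_k$ be a closed ball of $V$ centered at $\Pi\phi$. The symmetry of $U$ gives $I_k(\Pi\phi)\le-\log(\operatorname{vol}(U)\min_Uf)<\infty$. Thus $I_k$ is finite on $P_k$, and by the displayed formula it is continuous there. If $\phi\notin P_k$, there is a $j$ such that $g_j\T(Z-\phi)<0$ whenever $Z\in P_k$. Taking $\theta=\tau g_j$ with $\tau\to\infty$ gives $I_k(\phi)=\infty$.

Therefore $I_k$ attains its minimum on $\Phi$, at a point $\phi_k$ where it is continuous. The optimality condition provides $\theta_k\in\partial I_k(\phi_k)$ with $\theta_k\T(\phi-\phi_k)\ge0$ for all $\phi\in\Phi$. By Fenchel duality,
\[
 I_k(\phi_k)=\theta_k\T\phi_k-\Lambda_k(\theta_k),\qquad \phi_k=\nabla\Lambda_k(\theta_k).
\]

If $g_k=0$, then $P_{k+1}=\emptyset$ and $I_{k+1}\equiv\infty$. Otherwise, reweight the law of $Z$ by $e^{\theta_k\T Z}\mathbf 1\{Z\in P_k\}$ and normalize. Under the new law, $g_k\T Z$ has a log-concave density and mean $g_k\T\phi_k$. Proposition~\ref{prop:facts}(3) gives $\Lambda_{k+1}(\theta_k)\le\Lambda_k(\theta_k)-0.45$. For $\phi\in\Phi$ we conclude
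\[
 I_{k+1}(\phi)\ge\theta_k\T\phi-\Lambda_{k+1}(\theta_k)\ge\theta_k\T\phi_k-\Lambda_k(\theta_k)+0.45.\qedhere
\]
\end{proof}

Conversely, $I_{K+1}$ is small at any point that satisfies all the cuts with room to spare.

\begin{lemma}\label{lem:mass}
Let $\hat g_j$ be a positive multiple of $g_j$ for $j\le K$, and let $\Xi$ be the Gram matrix of the $\hat g_j$. Let $\phi=t+u+v$ with $t\in T$, $u\in\cE$, $v\in\cH$. If $\hat g_j\T(\phi_j-\phi)\ge\varepsilon>0$ for all $j\le K$, then
\[
 I_{K+1}(\phi)\le J+\frac K{20}+\frac12\log\det\Bigl(\Id+\frac{16\sigma^2}{\varepsilon^2}\Xi\Bigr),\qquad
 J:=\frac{w(T)+\|u\|_1}{\sigma}+\frac{\|v\|^2}{2\sigma^2}.
\]
\end{lemma}

\begin{proof}
Fix $\theta\in\cH$. We work in a finite-dimensional subspace $V$ containing $\cE$, $\theta$, $v$ and all the $g_j$. Let $\xi_0$ and $\xi_2$ be standard Gaussian vectors in $\cE$ and $V$, and let $\xi_1$ have density proportional to $e^{-\|z\|_1}$ on $\cE$. Take them independent, and put $\xi:=\xi_0+\xi_1+\xi_2$.

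We compare three pairs of densities at a point $z$.
\begin{itemize}
\item The density of $(Z_0-t)/\sigma$ is at least $e^{-w(T)/\sigma}$ times that of $\xi_0$. This follows from $\dist(t+\sigma z,T)\le\sigma\|z\|$ and Proposition~\ref{prop:facts}(5) for $T/\sigma$.
\item The density of $(Z_1-u)/\sigma$ is at least $e^{-\|u\|_1/\sigma}$ times that of $\xi_1$.
\item The density of $\zeta-v/\sigma$ is $e^{-\|v\|^2/(2\sigma^2)-v\T z/\sigma}$ times that of $\xi_2$.
\end{itemize}
Put $r:=\varepsilon/\sigma$ and $Y:=(\hat g_j\T\xi)_{j\le K}$. The condition $\|Y\|_\infty<r$ implies $\phi+\sigma\xi\in P_{K+1}$. Hence
\begin{equation}\label{eq:shift}
 e^{\Lambda_{K+1}(\theta)-\theta\T\phi}
 \ge e^{-J}\,\E\bigl[e^{\sigma\theta\T\xi-v\T\xi_2/\sigma}\mathbf 1\{\|Y\|_\infty<r\}\bigr]
 \ge e^{-J}\,\Prob[\|Y\|_\infty<r].
\end{equation}
The last step uses the symmetry of $(\xi_0,\xi_1,\xi_2)$ under a change of sign and $\cosh\ge1$.

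The coordinates of $\xi_1$ can be written as $\sqrt{2W_i}\,\xi_i'$, with independent standard exponential $W_i$ and standard normal $\xi_i'$. Given $W$, the vector $Y$ is centered Gaussian with some covariance $\Xi_W$. The covariance of $\xi$ is at most $4\Id$, so $\E\Xi_W\preceq4\Xi$. We have
\[
 \Prob[\|Y\|_\infty<r\mid W]\ge\E\bigl[e^{-2\|Y\|^2/r^2}\mathbf 1\{\|Y\|_\infty<r\}\bigm|W\bigr]
 =\det\Bigl(\Id+\frac{4\Xi_W}{r^2}\Bigr)^{-1/2}\Prob[\|Y'\|_\infty<r],
\]
where $Y'$ is centered Gaussian with covariance $\Xi_W(\Id+4\Xi_W/r^2)^{-1}\preceq(r^2/4)\Id$. Each coordinate satisfies $\Prob[|Y_j'|<r]\ge0.954>e^{-1/20}$. By Proposition~\ref{prop:facts}(4), the last probability is at least $e^{-K/20}$.

We now average over $W$. Jensen's inequality for $\log$ and for $\log\det$ gives
\[
 \log\Prob[\|Y\|_\infty<r]\ge-\frac K{20}-\frac12\log\det\Bigl(\Id+\frac{16\,\Xi}{r^2}\Bigr).
\]
This bound does not depend on $\theta$, so \eqref{eq:shift} proves the lemma.
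\end{proof}

\begin{lemma}\label{lem:key}
Let $\phi=t+u+v\in\Phi$ with $t\in T$, $u\in\cE$, $v\in\cH$, and let
\[
 \sigma\ge\frac{10(w(T)+\|u\|_1)}K+\frac{3\|v\|}{\sqrt K}.
\]
Let the bounded set $\cC$ contain a positive multiple $\hat g_k$ of each $g_k$ computed by Algorithm~\ref{alg}. Then $\min_k\hat g_k\T(\phi_k-\phi)\le8\sigma\,\omega_K(\cC)$.
\end{lemma}

\begin{proof}
Call the minimum $\varepsilon$. We may assume $\varepsilon>0$. Then $\phi$ lies in every $P_k$, so all $K$ iterations are performed. Since $I_1\ge-\Lambda_1(0)=0$, Lemma~\ref{lem:progress} gives $I_{K+1}(\phi)\ge0.45K$.

Let $\alpha,\beta$ be the two terms in the lower bound on $\sigma$. Then $J=\frac K{10}\frac\alpha\sigma+\frac K{18}(\frac\beta\sigma)^2\le\frac K{10}$. Lemmas~\ref{lem:mass} and \ref{lem:omega}(3) give
\[
 0.45\le\frac1{10}+\frac1{20}+\frac16+\frac{8\sigma^2\omega_K(\cC)^2}{\varepsilon^2}.
\]
The last term therefore exceeds $1/8$, which means $\varepsilon<8\sigma\,\omega_K(\cC)$.
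\end{proof}

We arrive at the convergence theorem.

\begin{theorem}\label{thm:main}
Assume that $F$ has a minimizer on $\Phi$ of the form $t+u+v$, with $t\in T$, $u\in\cE$, $\|u\|_1\le R_1$ and $\|v\|\le R_2$. Run Algorithm~\ref{alg} with $\sigma=10(w(T)+R_1)/K+3R_2/\sqrt K>0$. Then
\[
 F(\best)-\min_\Phi F\le\left(\frac{80\,(w(T)+R_1)}K+\frac{24R_2}{\sqrt K}\right)\omega_K .
\]
Here $\omega_K\le G$ and $\omega_K\to0$. If $\cC_F$ lies in a subspace of dimension $d$, then $\omega_K\le Ge^{-K/(6d)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:key} to the minimizer, with $\cC=\cC_F$ and $\hat g_k=g_k$. Then use \eqref{eq:subgradient} and Lemma~\ref{lem:omega}.
\end{proof}

\begin{remark}
The three bounds in the introduction come from the following choices.
\begin{itemize}
\item Take $T$ to be the initial point, $R_1=0$ and $R_2=R$.
\item Take $\cE=\R^d$, $T=\Phi$ and $R_1=R_2=0$.
\item Take $\cE=\R^d$, $T=\{0\}$, $R_1=1$ and $R_2=0$.
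\end{itemize}
Convergence alone needs no tuning. For $T=\{0\}$, any fixed $\sigma$ and any $\phi\in\Phi$, Lemma~\ref{lem:key} gives $F(\best)\le F(\phi)+8\sigma\omega_K$ once $K\ge9\|\phi\|^2/\sigma^2$. Hence $F(\best)\to\inf_\Phi F$, even if no minimizer exists.
\end{remark}

The algorithm uses only the directions of the $g_k$ to choose its iterates. This leads to exact imitation in a number of iterations that does not depend on $N$.

\begin{definition}\label{def:integral}
Let $\Phi=\Delta^d$, $M\ge1$, and $a^{(n)}\in A_n$ for all $n$. The instance is \emph{$M$-integral} if there are $\phi^E\in\Delta^d$ and $\mathcal V\subset\mathbb Z^d\cap[-M,M]^d$ such that $v\T\phi^E<0$ for all $v\in\mathcal V$, and every element of every $A_n-a^{(n)}$ is a non-negative combination of elements of $\mathcal V$.
\end{definition}

For example, this holds if the features are integers with range at most $M$ and each $a^{(n)}$ is the unique optimum for $\phi^E$.

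\begin{theorem}\label{thm:exact}
Let $\Phi=\Delta^d$ and $a^{(n)}\in A_n$ for all $n$. Run Algorithm~\ref{alg} with $\cE=\R^d$, $T=\{0\}$ and $\sigma=10/K$.
\begin{enumerate}
\item[(1)] Suppose that $\phi\in\Delta^d$ and $\gamma>0$ satisfy $\phi\T(a^{(n)}-a)\ge\gamma\|a^{(n)}-a\|$ for all $n$ and all $a\in A_n$. If
\[
 K\ge6d\log\Bigl(1+\frac{14}{d\gamma}\Bigr),
\]
in particular if $K\ge84/\gamma$, then some iterate satisfies $a(\phi_k,s^{(n)})=a^{(n)}$ for all $n$.
\item[(2)] For an $M$-integral instance, (1) applies with $\gamma=(dM)^{-(d+2)}$. Thus $O(d^2\log(2dM))$ iterations suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Suppose that no iterate imitates the expert. Then for each $k$,
\[
 -g_k\T\phi\ge\frac\gamma N\sum_n\|a(\phi_k,s^{(n)})-a^{(n)}\|\ge\gamma\|g_k\|,
\]
and the middle term is positive, so $g_k\ne0$. Moreover $g_k\T\phi_k\ge0$, because $a^{(n)}\in A_n$. Apply Lemma~\ref{lem:key} with $\hat g_k=g_k/\|g_k\|$, with the unit sphere as $\cC$, and with $u=\phi$. Using $ye^y\ge e^y-1$, we obtain the contradiction
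\[
 \gamma\le\frac{80}{Ke^{K/(6d)}}\le\frac{80}{6d\,(e^{K/(6d)}-1)}\le\frac{80}{84}\gamma .
\]

(2) We may assume $\mathcal V\neq\emptyset$. The polyhedron $\{\psi\ge0\mid v\T\psi\le-1\text{ for all }v\in\mathcal V\}$ contains a multiple of $\phi^E$ and contains no line, so it has a vertex $\psi$. By Cramer's rule, the coordinates of $\psi$ are at most $d!\,M^d\le(dM)^d$. Since $\|v\|\le dM$, the point $\phi=\psi/\|\psi\|_1$ satisfies $-v\T\phi\ge(dM)^{-(d+2)}\|v\|$ for $v\in\mathcal V$. The triangle inequality extends this to non-negative combinations.
\end{proof}

\section{A proof of optimality}\label{sec:lower}

In this section, $N=1$, $\cH=\R^d$, $h=\Id$, and the action set is finite. An algorithm may be randomized and may call the solver anywhere in $\R^d$. Its output lies in $\Phi$. All our lower bounds come from one family of instances.

\begin{definition}\label{def:hard}
Fix integers $n,L\ge1$, a number $0<\lambda\le1/16$, and positive numbers $\kappa_1,\dots,\kappa_L$ with $\kappa_{t+1}\le(1-6\lambda)\kappa_t$. For signs $\chi=(\chi_1,\dots,\chi_L)\in(\{\pm1\}^n)^L$, put
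\[
 c_0:=(1,\dots,1),\qquad c_t:=c_{t-1}+\lambda^t\chi_t,\qquad b_t:=2\lambda^{t+1}.
\]
Fix linear maps $\phi\mapsto p\in\R$ and $\phi\mapsto x\in\R^n$. A \emph{layered family} assigns to each $\chi$ an action set $A_\chi$. This set consists of a fixed finite set $A^0\ni0$, called level $0$, and of actions $a^\pm_{t,i}$ of level $t$, for $t\le L$ and $i\le n$. The action $a_{t,i}^\pm$ depends on $\chi$ only through $c_{t,i}$. We require that for each $\phi$ there are $y,\eta\ge0$ with
\begin{equation}\label{eq:layer}
 \Bigl|\frac{\phi\T a^\pm_{t,i}}{\kappa_t}-\bigl(\pm(x_i-c_{t,i}p)-b_tp+y\bigr)\Bigr|\le\lambda y+\eta\ \text{ for all }t,i,\pm,\qquad
 \max_{a\in A^0}\phi\T a\ge\frac{2\kappa_1\eta}\lambda .
\end{equation}
The solver breaks ties by a fixed order of the labels in which lower levels come first. We put $D_t:=\|x-pc_t\|_\infty$, and we call $\phi$ \emph{$t$-close} if $D_t<\lambda^t|p|$.
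\end{definition}

Since $\lambda^t+b_t\le b_{t-1}$, we have
\begin{equation}\label{eq:nested}
 \|c_{t'}-c_t\|_\infty+b_{t'}\le b_t\qquad(0\le t\le t').
\end{equation}
In particular, $0<c_{t,i}\pm b_t<2$.

\begin{lemma}\label{lem:hard}
Consider a layered family and an algorithm with $K$ iterations, where $1\le K\le nL/8$. For some $\chi$, with probability at least $1/2$, there is a $t$ for which the output is not $t$-close.
\end{lemma}

\begin{proof}
We first show that the solver returns an action of level at most $t$ whenever $\phi$ is not $t$-close. In that case $b_t|p|\le2\lambda D_t$. Put $D:=D_t+y$. By \eqref{eq:layer} and \eqref{eq:nested}, some action of level $t$ has value at least
\[
 \kappa_t\bigl((1-2\lambda)D-\eta\bigr),
\]
and every action of higher level has value at most
\[
 \kappa_{t+1}\bigl((1+2\lambda)D+\eta\bigr).
\]
If $\eta\le\lambda D$, the first number is at least the second, since $(1-6\lambda)(1+3\lambda)\le1-3\lambda$. If $\eta>\lambda D$, the second number is at most $\kappa_1(1/\lambda+3)\eta\le2\kappa_1\eta/\lambda$, so an action of level $0$ is at least as good. This proves the claim.

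Now let $\chi$ be uniformly random. A \emph{test} names an unread sign and a value, and then reads that sign. It \emph{succeeds} if the two agree. The outcomes of adaptively chosen tests are independent fair coins. We simulate a solver call at $\phi$ in two phases.

In the first phase, go through the pairs $(t,i)$ in lexicographic order. Compare $\chi_{t,i}$ with the sign of $p(x_i-pc_{t-1,i})$, counting $0$ as positive. If $\chi_{t,i}$ is unread, do this by a test for disagreement. Stop at the first disagreement. If there is none, then all signs have been read and the solver's answer is known. A $t$-close point has no disagreement at level $t$. So if we stop at level $t$, the answer has level at most $t$, and all lower levels are known.

In the second phase, list the actions of level below $t$ together with both possible versions of each $a_{t,i}^\pm$. Sort them by decreasing value, breaking ties as the solver does. Go down the list until an entry is one that $\chi$ actually selects, using a test when this depends on an unread sign. That entry is the solver's answer.

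Each phase has at most one successful test. After the $K$ calls, run the first phase on the output, and then test all remaining signs. This makes exactly $nL$ tests. If the output is $t$-close for all $t$, its first phase reads every remaining sign without a success, so there are at most $2K\le nL/4$ successes in all. By Hoeffding's inequality, this has probability at most $e^{-nL/8}\le1/e$. Averaging over $\chi$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ and $K\ge1$, and let $e_0,\dots,e_{d-1}$ be the standard basis of $\R^d$. For every algorithm with $K$ iterations, there is an IMOOP with $G\le1$ on which, with probability at least $1/2$, the error of the output is at least
\begin{enumerate}
\item[(1)] $c\,K^{-1/2}e^{-CK/d}$, if $\Phi$ is the unit ball centered at $2e_0$;
\item[(2)] $c\,K^{-1}e^{-CK/d}$, if $\Phi=\Delta^d$.
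\end{enumerate}
\end{theorem}

\begin{proof}
Take $n=\min\{8K,d-1\}$, $L=\lceil8K/n\rceil\le1+16K/d$ and $\lambda=1/16$. For a number $\rho\ge1$ chosen below, set
\[
 p=e_0\T\phi,\qquad x_i=\rho\,e_i\T\phi,\qquad\kappa_t=\frac{2^{-t}}{3\rho},\qquad
 a_{t,i}^\pm=\pm\kappa_t\bigl(\rho e_i-(c_{t,i}\pm b_t)e_0\bigr),
\]
and $A^0=\{0\}$. Then \eqref{eq:layer} holds with $y=\eta=0$, and all actions have norm at most $1/2$.

Let $F_0(\phi):=\max_{a\in A_\chi}\phi\T a\ge0$. By \eqref{eq:nested}, $F_0$ vanishes when $p\ge0$ and $x=pc_L$. If $\phi$ is not $t$-close, then $F_0(\phi)\ge\frac78\kappa_tD_t$. By Lemma~\ref{lem:hard}, it suffices to bound the error at such a $\phi\in\Phi$.

(1) Take $\rho=4\sqrt n$ and $a^{(1)}=0$, so that $F=F_0$. The ball contains a point with $p=2$ and $x=2c_L$, so $\min_\Phi F=0$. On the ball we have $p\ge1$, so $D_t\ge\lambda^t$. The error is therefore at least a constant times $32^{-L}/\sqrt n$.

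(2) Take $\rho=n$ and $a^{(1)}=(e_0+\dots+e_n)/(4n)$, which has norm at most $1/2$. Put $\mu:=p+\frac1n\sum_ix_i\le1$, so that $F=F_0-\mu/(4n)$. The simplex contains a point with $\mu=1$ and $x=pc_L$. Hence the error equals $F_0(\phi)+(1-\mu)/(4n)$. If $\mu\le1/2$, this is at least $1/(8n)$. Otherwise
\[
 \tfrac12<\mu\le3p+D_t\le4\lambda^{-t}D_t,
\]
and the error is at least a constant times $32^{-L}/n$.

In both cases we finish by using $n\le8K$ and $L\le1+16K/d$.
\end{proof}

\begin{remark}\label{rem:complexity}
Let $G=1$, and let $\varepsilon$ be smaller than a suitable absolute constant. Since $e^y-1\le ye^y\le e^{2y}-1$ for $y\ge0$, Theorems~\ref{thm:main} and \ref{thm:lower} show that the optimal number of iterations for error $\varepsilon$ is
\[
 \Theta\Bigl(d\log\Bigl(1+\frac1{d\varepsilon^2}\Bigr)\Bigr)\ \text{ on the ball},\qquad
 \Theta\Bigl(d\log\Bigl(1+\frac1{d\varepsilon}\Bigr)\Bigr)\ \text{ on the simplex}.
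\]
\end{remark}

For integer features, the numbers $c_{t,i}\pm b_t$ have too many digits to serve as coefficients. We spread their digits over half of the coordinates.

\begin{theorem}\label{thm:lowerint}
There is an absolute constant $c>0$ with the following property. Let $d\ge512$. Suppose that an algorithm with $K\ge1$ iterations outputs a zero of $F$ in $\Delta^d$, with probability greater than $1/2$, on every instance of a given class.
\begin{enumerate}
\item[(1)] For the class of $M$-integral instances with $M\ge32$, we have $K\ge c\,d^2\log M$.
\item[(2)] For the class of $M$-integral instances whose actions all lie in $\mathbb Z^d\cap[-M,M]^d$, with $M\ge d^5$, we have $K\ge c\,d^2\log M/\log d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=\lfloor d/2\rfloor$ and $m=d-n-2$. Write $\phi=(p_0,\dots,p_m,x_1,\dots,x_n,z)$ and $p=p_0$. For integers $\ell\ge1$ and $q\ge4$ chosen below, put
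\[
 B=2^\ell,\qquad Q=2^q,\qquad\lambda=1/Q,\qquad L=\lfloor\ell m/q\rfloor-1,\qquad
 \kappa_L=1,\qquad\kappa_t=\Bigl\lceil\frac{\kappa_{t+1}}{1-6\lambda}\Bigr\rceil .
\]
Each number $c_{t,i}\pm b_t\in(0,2)$ is a multiple of $B^{-m}$. Write it as $\sum_{j=0}^m\beta_jB^{-j}$ with digits $0\le\beta_j<B$. We define the actions by their linear forms:
\[
 \phi\T a_{t,i}^\pm=\kappa_t\Bigl(\pm\Bigl(x_i-\sum_{j=0}^m\beta_jp_j\Bigr)+2Qz\Bigr).
\]
The set $A^0$ consists of the expert's action $a^{(1)}=0$ and of the forms
\[
 8\kappa_1Q^2\Bigl(\sum_{j=0}^{m-1}\pm(p_j-Bp_{j+1})-z\Bigr)
\]
for all choices of the $m$ signs. All these actions are integer vectors.

We verify \eqref{eq:layer}. Put $r:=\sum_{j<m}|p_j-Bp_{j+1}|$ and $\delta_j:=p_j-B^{-j}p_0$. We have $\delta_0=0$ and $B|\delta_{j+1}|\le|\delta_j|+|p_j-Bp_{j+1}|$. Summing over $j$ gives $(B-1)\sum_j|\delta_j|\le r$. Hence
\[
 \Bigl|\sum_j\beta_jp_j-(c_{t,i}\pm b_t)p\Bigr|\le r .
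\]
If $z\ge r/2$, take $y=2Qz$ and $\eta=0$; then $r\le\lambda y$. If $z<r/2$, take $y=0$ and $\eta=4Q(r-z)$. In this case $r-z\ge\max\{r/2,|z|\}$, so $r+2Q|z|\le\eta$. The best action of $A^0$ has value $8\kappa_1Q^2(r-z)=2\kappa_1\eta/\lambda$. Thus the family is layered.

Consider the point with $p_j=B^{-j}$, $x=c_L$ and a sufficiently small $z>0$. By \eqref{eq:nested}, every non-zero action has negative value there. We normalize this point to obtain $\phi^E\in\Delta^d$.

Next let $\phi\in\Delta^d$ satisfy $F(\phi)=0$. The actions of $A^0$ force $r\le z$. Those of level $t$ then force
\[
 D_t+(1-\lambda)\,2Qz\le b_tp .
\]
If $p=0$, then $x=0$ and $z=r=0$, so $\phi=0$, which is impossible. Hence $p>0$, and $\phi$ is $t$-close for every $t$. By Lemma~\ref{lem:hard}, an algorithm that succeeds on the whole family has $K>nL/8$. It remains to choose $\ell$ and $q$ so that the family lies in the given class.

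(1) Take $q=4$, and let $B$ be the largest power of $2$ with $B+1\le M$. After removing the factor $\kappa_t$ or $8\kappa_1Q^2$, each non-zero action has integer entries of size at most $\max\{B+1,32\}\le M$. These vectors form $\mathcal V$. Moreover $nL$ is at least a constant times $d^2\log M$.

(2) Choose $q$ with $d\le Q<2d$, so that $q\ge9$. Let $B$ be the largest power of $2$ with $B\le M^{1/10}$. The recursion gives $\kappa_t+Q\le(1+12\lambda)(\kappa_{t+1}+Q)$. Also $12\lambda L\le6\ell/q\le\ell\log2$. Therefore $\kappa_1\le2QB$, and every entry of every action has size at most
\[
 8\kappa_1Q^2(B+1)\le256\,d^3B^2\le d^4M^{1/5}\le M .
\]
The non-zero actions form $\mathcal V$, and $nL$ is at least a constant times $d^2\log M/\log d$.
\end{proof}

By Theorems~\ref{thm:exact} and \ref{thm:lowerint}, exact imitation on $M$-integral instances takes $\Theta(d^2\log M)$ iterations when $M\ge d\ge512$.

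\section{Examples}\label{sec:examples}

\begin{example}[mixed integer linear programming]
Let $h=\Id$ and $\Phi=\Delta^d$, as in \cite[Example 5.1]{KE23}. Theorem~\ref{thm:main} gives
\[
 F(\best)-\min_\Phi F\le\frac{80\,G}{K}\,e^{-K/(6d)} .
\]
More generally, let $\Phi$ lie in the unit $\ell_p$-ball, where $1\le p\le2$. Split a minimizer into its $K$ coordinates of largest absolute value, $u$, and the rest, $v$. Then $\|u\|_1\le K^{1-1/p}$ and $\|v\|\le K^{1/2-1/p}$. The error is at most $104\,G K^{-1/p}e^{-K/(6d)}$.
\end{example}

\begin{remark}\label{rem:ellipsoid}
Algorithm~\ref{alg} requires integrals of log-concave functions. On the simplex, the rate $O(G/K)$ can also be reached by solving one convex program per iteration. We use the theorem of \cite{TKE88}: a cut through the center of the largest ellipsoid inscribed in a convex body multiplies the volume of the largest inscribed ellipsoid by at most $0.89<e^{-1/9}$.

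Let $d\ge2$, and work in the affine hull of $\Delta^d$. Let $o$ be its barycenter, let $\rho\le2/d$ be its inradius, and put $\sigma=9/K$. Start from the body $\Delta^d+d\sigma(\Delta^d-o)$. Its largest ellipsoid is a ball of radius $(1+d\sigma)\rho$. It contains the ball $U$ of radius $d\sigma\rho\le2\sigma$ around a minimizer $\phi^*$.

At step $k$, let $z_k$ be the center of the largest ellipsoid and $\phi_k$ its projection onto $\Delta^d$. Let $\nu_k$ be the unit vector along $z_k-\phi_k$, or $0$ if $z_k=\phi_k$. Cut through $z_k$ with normal $\tilde g_k=g(\phi_k)+\|g(\phi_k)\|\nu_k$, as in \cite{CO18}. Then $\|\tilde g_k\|\le2G$ and
\[
 \tilde g_k\T(z_k-\phi^*)\ge g(\phi_k)\T(\phi_k-\phi^*)\ge F(\phi_k)-F(\phi^*).
\]
If all $K$ errors exceeded $4G\sigma$, then $U$ would survive every cut. This would give $e^{K/9}<(1+1/(d\sigma))^{d-1}\le e^{K/9}$. Hence the best error is at most $36\,G/K$.
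\end{remark}

\begin{example}[mixed integer quadratic programming]
As in \cite[Example 5.3]{KE23}, let $\Phi=\Gamma^d\times[-b_0,b_0]^d$, where $\Gamma^d$ is the set of positive semidefinite matrices of order $d$ and trace $1$. The width $w(\Gamma^d)$ is at most the expected operator norm of a $d\times d$ standard Gaussian matrix, which is at most $2\sqrt d$. The feature space has dimension $d(d+3)/2$. Taking $T=\Phi$, we obtain
\[
 F(\best)-\min_\Phi F\le\frac{80\,(2\sqrt d+db_0)\,G}K\exp\Bigl(-\frac K{3d(d+3)}\Bigr).
\]
\end{example}

\section{Related work}\label{sec:related}

\subsection*{Convergence rates}

The proof of Theorem~\ref{thm:main} uses only \eqref{eq:subgradient}, so its inequality holds for any convex function with bounded subgradients. The closest results in that generality are \cite{BGMM26,MG26}. They treat $\ell_p$-domains and $\ell_q$-Lipschitz functions, by means of the sequential fat-shattering dimension and of chasing nested convex sets. Their rates are optimal up to logarithmic factors. For $q=2$ and $1\le p\le2$, we remove those factors and add the decay $e^{-K/(6d)}$. We do not treat other values of $q$.

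A suitably scaled Gaussian vector is admissible in the definition of $\omega_{\psi_1}$ in \cite{Sak26}, so $w(\Phi)=O(\omega_{\psi_1}(\Phi))$. Theorem~\ref{thm:main} therefore implies, up to constants, the offline rates that follow from \cite{GGL26,Sak26} for every $\Phi$. The gain is unbounded even on the ball. For $\varepsilon=1/(\sqrt d\log d)$, the earlier bounds $\varepsilon^{-2}$, $\sqrt d/\varepsilon$ and $d\log(1/\varepsilon)$ are all at least of order $d\log d$, whereas the optimal number is of order $d\log\log d$. Those two papers also control cumulative regret for changing action sets, which we do not.

\subsection*{Exact imitation}

Kitaoka \cite{Kit26} bounds the iterations of the projected subgradient method by $O(1/\gamma^2)$, for a margin related to ours. For general integer programs, the resulting bound is exponential in $d$ and grows with $N$. The order $d^2\log(dM)$ in Theorem~\ref{thm:exact}(2) also follows from the classical cutting-plane argument of Maass and Tur\'an \cite{MT94}, and we do not claim it as new. They also prove a quadratic lower bound for learning halfspaces, in a model where an adversary may return any violated constraint. A solver must return a most violated one. Theorem~\ref{thm:lowerint} shows that the quadratic bound persists for this more informative oracle.

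\subsection*{Sources of the tools}

Cutting at the centroid goes back to \cite{Lev65,New65}. Centroids of enlarged bodies were used for inverse optimization in \cite{GGK21}, and log-concave densities were used for contextual search in \cite{PPS22}. The function $I_k$ is a weighted form of the entropic barrier \cite{BE15}. The density of $Z_0$ is the one behind the Wills functional, whose role in prediction is studied in \cite{Mou23}. The use of \v Sid\'ak's inequality for intersections of slabs is familiar from \cite{Glu88}, and the transfer of Gaussian inequalities to the Laplace law by mixing is familiar from \cite{ENT18}. Definition~\ref{def:hard} builds on the nested construction of \cite{NY83}, and the reduction to guessing signs follows \cite{BGP17}.

\section{Conclusion}

We proved a convergence rate for intention learning that reflects both the set of weights and the set of features. It determines the optimal number of iterations on the simplex and on the ball. We also determined the cost of exact imitation for $M$-integral instances with $M\ge d$.

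Some questions remain open. Our bounds count solver calls, and we have not analyzed the running time of Algorithm~\ref{alg} with approximate integrals. We do not know the optimal rate for every $\Phi$. Finally, when the actions themselves lie in $\mathbb Z^d\cap[-M,M]^d$ and $M\ge d^5$, a factor $\log d$ separates Theorems~\ref{thm:exact} and \ref{thm:lowerint}.

\end{document}
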